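# How steep a drop can correlated noise produce? A log log T law for the Wild Binary Segmentation 2 solution path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wild Binary Segmentation 2 (WBS2) ranks all possible change-point locations by a CUSUM score, and a steep drop in the sorted scores is read as the boundary between signal and noise. We ask how steep a drop serially correlated noise can produce by itself, and answer this over the class of all stationary Gaussian sequences. If WBS2 examines all intervals, or a family containing the dyadic ones, the worst-case ratio of consecutive scores has exact order $\log\log T$, where $T$ is the data length. The worst noise imitates a "teeth" signal. When a signal is present, every candidate ranked above a steeper drop has a true change-point nearby. If WBS2 instead draws a fixed number of random intervals at each step, as it does by default, the steepest drop in pure noise is bounded in probability, uniformly over all autocovariances. The upper bounds are non-asymptotic and also cover long memory and unit roots.

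## 1 Introduction

Positively correlated noise wanders away from its mean for long periods, and change-point procedures readily mistake such excursions for level shifts. We study this difficulty in the model
$$X_i=f_i+\varepsilon_i,\qquad i=1,\dots,T,\tag{1}$$
where $f$ is deterministic and $\varepsilon$ is Gaussian with unknown dependence. An integer $\eta$ is a change-point if $f_\eta\ne f_{\eta+1}$, and $N$ is the number of change-points.

Fryzlewicz (2020) introduces WBS2, which assigns a score to each of the $T-1$ possible locations and sorts the scores as $\lambda_1\ge\dots\ge\lambda_{T-1}$. The accompanying Steepest Drop to Low Levels (SDLL) criterion maximises $\lambda_k/\lambda_{k+1}$, subject to a threshold check calibrated for independent noise. It finds over thirty change-points in each of two London house price series of length 284. Lund and Shi (2020) object that some of these could be due to correlation. Correlation clearly invalidates the threshold. The drop, however, is a scale-free feature of the path, and one may ask whether correlation can counterfeit that too.

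The closest earlier result is Theorem 2.1 of Cho and Fryzlewicz (2024). It concerns a fixed number of well-spaced change-points, in noise whose standardised partial sums are polylogarithmic in $T$, and states that the signal creates a large drop. It bounds the noise scores from above only, so it does not limit the drops among them. Those authors choose between drops by fitting an autoregression.

Other approaches to dependence estimate a long-run variance (Dette et al., 2020), model the noise parametrically (Romano et al., 2022), or self-normalise under an invariance principle (Shao and Zhang, 2010; Heinrichs and Mies, 2026). Berkes et al. (2006) test mean shifts against long memory. Uniformity over all autocovariances is a much stronger demand: Pötscher and Preinerstorfer (2019) show that many autocorrelation-robust trend tests then have size one, whatever the critical value.

This paper determines the worst-case order of the drop. We know of no earlier bound on it that is uniform in the dependence.

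Firstly, we treat versions of WBS2 that examine a rich family of intervals. Noise produces a drop by a factor $R$ with probability $O(R^{-1/12}+e^{-cR}\log T)$, and a suitable noise does produce a drop of order $\log\log T$. Secondly, we treat WBS2 with a fixed number of random draws, and show that even this slow growth disappears.

Section 2 defines the objects of study and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Motivation

### 2.1 The WBS2 solution path and its steepest drop

Write $(s,e]=\{s+1,\dots,e\}$, and call $\{s+1,\dots,e-1\}$ its *interior*. Let $\bar X_I$ be the mean of the data on $I$. For $s<b<e$, put
$$\tilde X^b_{s,e}=\sqrt{\frac{(b-s)(e-b)}{e-s}}\,\big(\bar X_{(s,b]}-\bar X_{(b,e]}\big),\qquad \mathcal M(s,e)=\max_{s\le s'<b'<e'\le e}|\tilde X^{b'}_{s',e'}|,$$
with $\mathcal M(s,s+1)=0$.

WBS2 starts from the *node* $(0,T]$. At a node $(s,e]$ of length at least two, it takes a family of sub-intervals $(s',e']$ and maximises $|\tilde X^b_{s',e'}|$ over this family and over $b$. For the maximising triple, we call $b$ the *cut*, the maximum its *score*, and $\min(b-s',e'-b)$ its *arm*. The recursion continues on $(s,b]$ and $(b,e]$.

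Sorting by score gives cuts $b_j$, scores $\lambda_j$ and arms $a_j$, for $j=1,\dots,T-1$. The model $B_k=\{b_1,\dots,b_k\}$ divides $(0,T]$ into $k+1$ *segments*.

**Definition 2.1.** The model $B_k$ is *admissible* if it has no segment of length one. The *steepest drop* is
$$D_T=\max\{\lambda_k/\lambda_{k+1}:\ B_k\text{ is admissible}\}.$$
Here $x/0=\infty$ for $x>0$, while $0/0$ and the empty maximum equal one.

Admissibility discards the bottom of the path, where the scores are the smallest differences between neighbouring observations. We consider two ways of choosing the intervals.

**Definition 2.2.** In WBS2 with *$\tilde M$ random draws*, each node draws $\tilde M$ of its sub-intervals of length at least two, uniformly and independently. A node with at most $\tilde M$ such sub-intervals uses all of them.

**Definition 2.3.** For $\kappa\in(0,1]$, a WBS2 path is *$\kappa$-greedy* if the score at every node $(s,e]$ is at least $\kappa\,\mathcal M(s,e)$.

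The default in Fryzlewicz (2020) is $\tilde M=100$. Taking $\tilde M\ge T(T-1)/2$ gives a 1-greedy path, but far fewer intervals suffice for a smaller $\kappa$. Call $((n-1)g,(n+1)g]$, with $g\in\{1,2,4,\dots\}$ and $n$ an integer, a *dyadic window*. There are fewer than $2T$ of these in $(0,T]$, and they are essentially the seeded intervals of Kovács et al. (2023). By Lemma A.1(iv), the path is $1/71$-greedy whenever each node's family includes the dyadic windows inside that node.

### 2.2 Noise that imitates a signal

**Example 2.1.** Let $f=0$, and let $\varepsilon$ be a square wave of period $2h$ with a uniformly random shift. This noise is stationary, centred and bounded. By Lemma A.1(ii), a $\kappa$-greedy path gives positive scores to the jumps and zero to all other locations. Hence $D_T=\infty$ with probability at least $1-2/h$ when $T>h$. Stationarity alone therefore gives no bound.

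**Example 2.2.** Now let $\varepsilon$ repeat a block of $2h$ independent standard normal variables periodically. It is stationary and Gaussian, and with positive probability it is as close to a square wave as we please. A sum of independent periodic components with different periods gets many attempts at this imitation. The question is how likely one attempt can be made, and whether other noise can do better.

## 3 The steepest drop under arbitrary Gaussian dependence

**Assumption 3.1.** The increments $(\varepsilon_{i+1}-\varepsilon_i)_{i\in\mathbb Z}$ form a centred stationary Gaussian sequence. Their law may depend on $T$.

This includes every stationary Gaussian sequence, as well as Gaussian random walks. No spectral density is required.

### 3.1 Greedy solution paths

**Theorem 3.1.** *There are absolute constants $C,c>0$ with the following property. Let $X$ follow (1) with any $f$ and $T\ge3$, and let Assumption 3.1 hold. Let the path be $\kappa$-greedy and let $R\ge1$. With probability at least*
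$$1-C\big(R^{-1/12}+e^{-cR}\log T\big),$$
*whenever $B_k$ is admissible and $\lambda_k>R\lambda_{k+1}/\kappa$, every $b_j$ with $j\le k$ has a change-point of $f$ within distance $a_j$. In particular, if $N=0$, then $D_T\le R/\kappa$ with at least this probability.*

**Theorem 3.2.** *Let $N=0$ and $\kappa\in(0,1]$. There is $c_\kappa>0$, and for each $T$ a centred stationary Gaussian noise, such that with probability tending to one every $\kappa$-greedy path has $D_T\ge c_\kappa\log\log T$. The drop occurs at a model with more than $T^{1/2}$ cuts, and the length of its shortest segment tends to infinity.*

Together these give the exact order.

**Corollary 3.1.** *Let $N=0$ and let the path be $\kappa$-greedy. As $T\to\infty$, the supremum of $P(D_T>x\log\log T)$ over all stationary Gaussian noises tends to one for small enough $x>0$, and to zero for large enough $x$.*

The term $e^{-cR}\log T$ has a simple reading. At a given scale, Gaussian noise resembles a step function to relative accuracy $1/R$ with probability at most $e^{-cR}$, and there are $\log_2T$ dyadic scales. The bound at one scale involves no union over locations or score levels. To obtain it, we pass two independent copies of the noise through a large family of lossless filters. Each filter preserves their joint law, but only an exponentially small proportion of the filters can make both outputs look like step functions.

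The next result, which is also used for Theorem 3.2, shows that genuine frequent change-points do create a drop.

**Proposition 3.1.** *For each $\kappa$ there are $\tau_\kappa,C_\kappa>0$ with the following property. Let $q$ alternate between $1$ and $-1$, with $k\ge1$ jumps. Suppose that its segments have length $h$, except for the first and last, whose lengths lie in $[h/2,h]$. Let $X=q+p$, where*
$$\Big|\sum_{i\in I}p_i\Big|\le\tau\sqrt{h|I|}\quad\text{for all intervals }I\text{ with }|I|\le h,$$
*and $0<\tau\le\tau_\kappa$. Then every $\kappa$-greedy path has $\lambda_k\ge\kappa\sqrt h/2$ and $\lambda_{k+1}\le C_\kappa\tau\sqrt h$, and all segments of $B_k$ have length at least $h/4$.*

For example, take teeth of height $\Delta$ and width $h$ in stationary Gaussian noise with bounded spectral density. The drop at $N$ is then of order at least $\Delta\sqrt{h/\log T}$, once this quantity is large. It exceeds anything that Gaussian noise can produce as soon as $\Delta\sqrt h$ is a large multiple of $\sqrt{\log T}\,\log\log T$.

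### 3.2 A fixed number of random draws

**Theorem 3.3.** *For each $\tilde M\ge1$ there are $C,c>0$, depending only on $\tilde M$, with the following property. If $N=0$ and Assumption 3.1 holds, then WBS2 with $\tilde M$ random draws satisfies*
$$P(D_T>R)\le C\min(R,T)^{-c}\qquad\text{for all }R\ge1.$$

Thus the noise of Theorem 3.2 does not deceive the default algorithm. The proof shows that at each scale well below $T$, many places in a Gaussian sample fluctuate within a constant factor of the largest fluctuation at that scale. The random intervals isolate at least one such place, and the resulting cut is incompatible with a steep drop.

## 4 Discussion

A sufficiently steep drop in the WBS2 path cannot be attributed to Gaussian autocorrelation of any form. This does not validate SDLL under dependence, because SDLL accepts the largest eligible drop however small it is. It is the size of the drop that carries the evidence.

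Our constants are far too large to serve as critical values, and we draw no conclusion about the house price data. The noise in Theorem 3.2 depends on $T$, and Theorem 3.3 covers only constant signals. We leave open the sharp constant in Corollary 3.1, and how fast $\tilde M$ must grow for the factor $\log\log T$ to appear.

## Appendix A: Proofs

Constants $C,c>0$ may change from line to line. We use three classical results.

- *Šidák's (1967) inequality.* A centred Gaussian vector satisfies $P(|G_i|\le x_i\ \forall i)\ge\prod_iP(|G_i|\le x_i)$.
- *Bernstein's inequality.* A trigonometric polynomial $u$ of degree at most $n$ has $\|u'\|_\infty\le n\|u\|_\infty$. Hence $\|u\|_\infty$ is at most twice the maximum of $|u|$ over $8n$ equally spaced points.
- *The Fejér–Riesz theorem.* An even non-negative trigonometric polynomial of degree less than $d$ equals $|\psi(e^{i\omega})|^2$ for a real polynomial $\psi$ of degree less than $d$. The minimum-phase factor gives a measurable choice of $\psi$.

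Rotating two independent Gaussian copies is a device of Fernique (1970). The filters in Lemma A.2 are the paraunitary filter banks of signal processing (Vaidyanathan, 1993), used as a finite-range substitute for the phase randomisation of Theiler et al. (1992). The use of Šidák's inequality to find many bounded polynomials follows Gluskin (1989).

### A.1 Deterministic properties of the CUSUM

**Lemma A.1.**

(i) *If $\mathcal M(s,e)\le t$, then $|\sum_{i\in I}(X_i-\bar X_{(s,e]})|\le2t\sqrt{|I|}$ for every interval $I\subseteq(s,e]$.*

(ii) *If $b$ maximises $|\tilde X^b_{s,e}|$, with value $\lambda$ and arm $a$, then $|\tilde X^b_{b-u,b+u}|\ge\lambda(u/a)^{3/2}/16$ for $1\le u\le a$.*

(iii) *If $(x-g,x+g]\subseteq(s,e]$ and $e-s\le4g$, then $\max_b|\tilde X^b_{s,e}|\ge|\tilde X^x_{x-g,x+g}|/3$.*

(iv) *If $|\tilde X^{ng}_{(n-1)g,(n+1)g}|\le t$ for all dyadic windows in $(s,e]$, then $\mathcal M(s,e)\le71t$.*

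**Proof.** *Part (i).* Let $I=(u,v]$. The CUSUM at $(s,u,v)$ gives $|\bar X_I-\bar X_{(s,v]}|\le t/\sqrt{|I|}$. The CUSUM at $(s,v,e)$ gives $|\bar X_{(s,v]}-\bar X_{(s,e]}|\le t/\sqrt{v-s}$. Add the two bounds.

*Parts (ii) and (iii).* Put $F(x)=\sum_{s<i\le x}(X_i-\bar X_{(s,e]})$ and $w(x)=\sqrt{(x-s)(e-x)/(e-s)}$. Then
$$\tilde X^x_{s,e}=\frac{F(x)}{w(x)},\qquad \tilde X^x_{x-u,x+u}=\frac{2F(x)-F(x-u)-F(x+u)}{\sqrt{2u}}.$$
With $\lambda$ the maximal absolute CUSUM, $|F|\le\lambda w$. In (iii) we have $w\le\sqrt g$, and the claim follows.

In (ii) we may assume $F(b)=\lambda w(b)$. Direct calculation gives $w''=-1/(4w^3)$, and $w^2\le2a$ on $[b-u,b+u]$. So the last numerator at $x=b$ is at least $\lambda u^2/\{4(2a)^{3/2}\}$, as required.

*Part (iv).* Consider the dyadic blocks $(ng,(n+1)g]$ inside $(s,e]$. The means of adjacent blocks of size $g$ differ by at most $t\sqrt{2/g}$. There are at most two blocks of the largest size; let $m$ be the mean of the first.

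Every smaller block of size $g$ is a half, or is adjacent to a half, of a block of size $2g$. The means of the two blocks differ by at most $\frac32t\sqrt{2/g}$. Summing a geometric series, every block of size $g$ has mean within $7.25\,t/\sqrt g$ of $m$.

An interval $I$ is a disjoint union of blocks, at most two of each size. Hence $|\sum_I(X_i-m)|\le50t\sqrt{|I|}$, and every CUSUM is at most $50\sqrt2\,t$ in absolute value. $\square$

### A.2 Peaks of a stationary Gaussian sequence

In this subsection, $(Y_n)_{n\in\mathbb Z}$ is a centred stationary Gaussian sequence with positive variance, and $Y'$ is an independent copy. For a finite non-empty $S\subset\mathbb Z$, write $A(y)=A_S(y)=\max_{n\in S}|y_n|$. All constants are absolute; in particular, they do not depend on $S$.

**Lemma A.2.** *Let $d\ge1$ be an integer and $\delta=1/1600$. Let $G$ be the set of sequences $y$ with $A(y)>0$ such that, for every $n\in S$, at most two of the values $|y_m|$, $|m-n|\le16d$, exceed $\delta A(y)/\sqrt d$. Then $P(Y\in G)\le Ce^{-d/20}$.*

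**Proof.** *Step 1: filters that preserve the law.* Let $\mathcal F$ be the set of real polynomials $\phi$ of degree less than $d$ with $|\phi|\le1$ on the unit circle. For $\phi\in\mathcal F$, let $\psi$ be the Fejér–Riesz factor of $1-|\phi|^2$. With $\mathsf B$ the backshift, define an operator on pairs of sequences by
$$U_\phi=\begin{pmatrix}\phi(\mathsf B)&\psi(\mathsf B)\\-\psi(\mathsf B^{-1})&\phi(\mathsf B^{-1})\end{pmatrix}.$$
Its transfer function is unitary at every frequency. It is therefore an $\ell_2$ isometry, and it preserves the spectral matrix, and hence the law, of $Z=(Y,Y')$.

Let $\gamma$ be the law of the polynomial with coefficient vector $\xi/(9\sqrt d)$, where $\xi\sim N(0,I_d)$. By Bernstein's inequality, this polynomial lies in $\mathcal F$ if its real and imaginary parts are at most $1/3$ in modulus at $8d$ equally spaced points. Each part has variance at most $1/81$. Šidák's inequality gives
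$$\gamma(\mathcal F)\ge P(|\xi_1|\le3)^{16d}\ge e^{-d/10}.$$
For a pair of sequences $z$, put $\Phi(z)=\{\phi\in\mathcal F:U_\phi z\in G\times G\}$. By Fubini's theorem,
$$P(Y\in G)^2\,\gamma(\mathcal F)=E\,\gamma(\Phi(Z)).$$
It therefore suffices to show that $\gamma(\Phi(z))\le Cd^4e^{-0.3d}$ for every fixed $z$.

*Step 2: reduction to sparse vectors.* For a pair, let $A$ denote the larger of its two values. Suppose $\Phi=\Phi(z)$ is non-empty. Choose $\phi_0\in\Phi$ for which $A(U_{\phi_0}z)$ is at least half its supremum over $\Phi$, and put $x=U_{\phi_0}z$. After rescaling and relabelling, $A(x)=1$ is attained at $0\in S$, and $A(U_\phi z)\le2$ on $\Phi$.

Call an entry of $x$ at a position $|m|\le16d$ *large* if its modulus exceeds $\delta/\sqrt d$. There are at most two in each coordinate, and one is at position 0. So for some $r\in\{0,4d,8d,12d\}$ there is none with $r<|m|\le r+4d$. Let $v$ retain the large entries with $|m|\le r$, and be zero elsewhere. At most $66d$ entries are under consideration, so
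$$\|v\|\ge1,\qquad\|x\mathbf 1_{|m|\le r+4d}-v\|\le9\delta.$$

Let $\phi\in\Phi$ and $V=U_\phi U_{\phi_0}^{-1}$. This isometry has lags in $[-2d,2d]$. Hence $Vv$ is supported on $\{|m|\le r+2d\}$, and differs from $Vx$ on that set by at most $9\delta$ in norm. Since $Vx\in G\times G$ and $A(Vx)\le2$, deleting four entries leaves $Vx$ with norm at most $18\delta$ on that set. Thus $Vv$ has norm at most $27\delta$ outside four entries. This remains true after $v$ is normalised to $\|v\|=1$, which we now do.

Take a $\delta$-net of the unit ball for each choice of four entries. This divides $\Phi$ into at most $Cd^4$ classes, such that any $\phi,\phi'$ in the same class satisfy
$$\|(U_\phi-U_{\phi'})U_{\phi_0}^{-1}v\|\le56\delta.\tag{2}$$

*Step 3: each class is small.* At each frequency, $U_\phi-U_{\phi'}$ is $(|\phi-\phi'|^2+|\psi-\psi'|^2)^{1/2}$ times a unitary matrix. By Parseval's identity, (2) implies
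$$Q(\phi-\phi'):=\frac1{2\pi}\int_0^{2\pi}|(\phi-\phi')(e^{i\omega})|^2\,|\hat v(\omega)|^2\,d\omega\le(56\delta)^2.$$
The quadratic form $Q$ on $\mathbb R^d$ has trace $d$. Each coordinate of $v$ has at most two non-zero entries, so $|\hat v|^2\le2$, and the eigenvalues $q_i$ of $Q$ lie in $[0,2]$.

In terms of $\xi$, a class lies in a set $\{Q(\xi-\xi')\le d/10\}$ with $\xi'$ fixed, because $(9\cdot56\delta)^2\le1/10$. Its probability is at most
$$e^{d/10}Ee^{-Q(\xi-\xi')}\le e^{d/10}\prod_i(1+2q_i)^{-1/2}\le e^{d/10}5^{-d/4}\le e^{-0.3d},$$
where we used $1+2q\ge5^{q/2}$ on $[0,2]$. $\square$

**Lemma A.3.** *Let $\mu$ be the median of $A(Y)$, and let $x>0$.*

(i) *$P(A(Y)<x\mu)\le2x$ and $P(A(Y)>\mu/x)\le2x$.*

(ii) *With probability at least $1-22x$, some $n\in S$ has $|Y_{n+i}|\ge x^3\mu$ for all $i\in\{-1,0,1,2\}$.*

**Proof.** We may assume $x\le1/2$.

*Part (i).* The function $H(\theta)=A(Y\cos\theta+Y'\sin\theta)$ is a maximum of absolute values of sinusoids. So $H(\theta)\ge|\cos(\theta-\theta_0)|\max H$ for some $\theta_0$. The proportion of $\theta$ with $H(\theta)<xH(\theta+\pi/2)$ is thus at most $x$. By rotation invariance, $P(A(Y)<xA(Y'))\le x$. Both claims follow by independence.

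*Part (ii).* Let $\phi_{-1},\dots,\phi_2$ be independent and uniform on $[-1/4,1/4]$. Given $\phi$, let $W$ be a centred stationary Gaussian sequence independent of $Y$, whose spectral measure is $1-|\hat\phi|^2$ times that of $Y$. Then $Y^*_n=\sum_j\phi_jY_{n-j}+W_n$ has the law of $Y$.

Let $n$ be the first maximiser of $|Y|$ on $S$. By (i), $|Y_n|\ge x\mu$ except with probability $2x$. Given $(Y,\phi)$, the variable $Y^*_{n+i}$ is normal. Its mean $m_i$ is $\phi_iY_n$ plus terms free of $\phi_i$, so $P(|m_i|<x|Y_n|)\le4x$.

A normal density with mean $m\ne0$ is at most $1/(2|m|)$ on $[-|m|/2,|m|/2]$, whatever its variance. Hence $P(|Y^*_{n+i}|<x|m_i|)\le x$. The exceptional probabilities sum to $22x$. $\square$

**Lemma A.4.** *Let $r,L\ge1$ be integers. With probability at least $1-3/\sqrt L$, there is $n\in S$ such that at least two of the values $|Y_{n+jr}|$, $|j|\le L$, are at least $A(Y)/6$.*

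**Proof.** Let $G$ be the set of sequences for which this fails, and $p=P(Y\in G)$. Let $n(y)$ be the first maximiser of $|y|$ on $S$. Put
$$G_2=\{(y,y')\in G\times G:\ A(y')\le A(y),\ |y'_{n(y)}|<A(y)/6\}.$$
If only the last condition fails, then $|y'_n|>|y'_{n+jr}|$ for $0<|j|\le L$, where $n=n(y)$. For fixed $n$ this event has probability at most $1/L$, since its translates by $0,r,\dots,Lr$ are disjoint. Hence $P((Y,Y')\in G_2)\ge p^2/2-1/L$.

Let $U_j$ delay $y+y'$ by $jr$ and leave $y-y'$ unchanged. These maps form a group. They preserve the law of $(Y,Y')$, because $Y+Y'$ and $Y-Y'$ are independent and stationary.

Fix a pair $z$. Among those of $U_0z,\dots,U_Lz$ that lie in $G_2$, let $(y,y')$ have the largest $A(y)$. Normalise it so that $A(y)=1$, and put $n=n(y)$. Any other such pair is $U_j(y,y')$ with $0<|j|\le L$, and its first coordinate is
$$y^*_i=\tfrac12(y_i-y'_i+y_{i-jr}+y'_{i-jr}).$$
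For all but two values of $j$, both $|y'_{n\pm jr}|<1/6$. In that case $|y^*_n|$ and $|y^*_{n+jr}|$ both exceed $1/4$, which contradicts $y^*\in G$ and $A(y^*)\le1$.

So at most three of the pairs lie in $G_2$, and $P((Y,Y')\in G_2)\le3/L$. Hence $p^2\le8/L$. $\square$

From now on, for $g\in\{1,2,4,\dots\}$, let $Y^g_n=\tilde\varepsilon^{\,ng}_{(n-1)g,(n+1)g}$ be the central CUSUM of the noise on a dyadic window. Under Assumption 3.1, $(Y^g_n)_{n\in\mathbb Z}$ is centred, stationary and Gaussian. Each event bounded below requires $Y^g\not\equiv0$, so scales with zero variance can be ignored.

### A.3 Proof of Theorem 3.1

We may assume that $R$ is large. Suppose that $B_k$ is admissible and $\lambda_k>Rt$, where $t=\lambda_{k+1}/\kappa$.

*Step 1: the structure of $B_k$.* A node with score at most $\lambda_{k+1}$ has $\mathcal M\le t$, so all its descendants score less than $\lambda_k$. The nodes of the first $k$ cuts therefore form a subtree containing the root. It follows that each segment of $B_k$ is a node with $\mathcal M\le t$. Moreover, one end of each segment is a cut $b_i$, $i\le k$, whose arm is at most the length of that segment.

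Let $\rho(x)$ be the distance from $x$ to the set consisting of $0$, $T$ and the change-points. Call $j\le k$ *false* if $\rho(b_j)\ge\max(a_j,2)$. Every $b_j$ is at least $\max(a_j,2)$ away from $0$ and $T$. It is therefore enough to bound the probability that a false index exists.

Take a false index with the smallest arm $a$, and let $b$ be its cut. Put $h=\max(1,\lfloor a/3\rfloor)$, so that $a/5\le h\le a$. We claim that
$$\text{any two points of }B_k\text{ with }\rho\ge h\text{ are at least }h\text{ apart.}\tag{3}$$
Otherwise $\rho\ge h$ everywhere between two such points, so some segment of length in $[2,h)$ has $\rho\ge h$ at both ends. One of its ends would be a false cut with arm less than $a$.

If $h\ge2$, then $\rho(b)\ge3h$. So by (3), each of $(b-h,b]$ and $(b,b+h]$ lies in a segment; for $h=1$ this is trivial. Let $J$ be the difference of their means, and put $R'=R/180$. Lemma A.1(ii) gives
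$$|J|\sqrt{h/2}>R't.\tag{4}$$

*Step 2: the case $h\le R'$.* Take $Y=Y^1$ and the deterministic set $S=\{0<n<T:\rho(n)\ge2\}$. By Lemma A.1(i) and (4),
$$A(Y)\ge|Y_b|\ge(|J|-4t)/\sqrt2>t\sqrt{R'}/2.$$
For $n\in S$, neither $n$ nor $n+1$ is a change-point, and by admissibility they are not both in $B_k$. Hence
$$\min(|Y_n|,|Y_{n+1}|)\le t<2A(Y)/\sqrt{R'}\qquad\text{for all }n\in S.$$
Apply Lemma A.3(i) with $x=R'^{-1/4}$, and Lemma A.3(ii) with $x^3=2R'^{-1/4}$. This event has probability at most $CR^{-1/12}$.

*Step 3: the case $h>R'$.* Put $d=\lfloor R'/30000\rfloor$, and let $g$ be the power of two with $40dg\le h<80dg$. Take $Y=Y^g$ and
$$S=\{n:\ 0<ng<T,\ \rho(ng)\ge100dg\}.$$
For a given $g$, this set is deterministic.

For $n\in S$, the points within $17dg$ of $ng$ have $\rho>h$ and span less than $h$. By (3), they include at most one point of $B_k$. That point is interior to at most two windows of scale $g$. So at most two of the values $|Y_m|$, $|m-n|\le16d$, exceed $t$.

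Now choose $n$ with $|ng-b|\le g/2$; then $n\in S$. On $(b-h,b+h]$, write the data as a step of size $J$ at $b$ plus residuals. The step contributes at least $|J|\sqrt{g/8}$ to $|Y_n|$. The residuals enter through three interval sums, each at most $2t\sqrt g$ by Lemma A.1(i), and so contribute at most $5t$. By (4),
$$A(Y)>t\big(R'/\sqrt{320d}-5\big)\ge1600\,t\sqrt d.$$
Thus $Y^g$ belongs to the set $G$ of Lemma A.2. A union bound over at most $\log_2T$ values of $g$ gives probability at most $Ce^{-cR}\log T$. $\square$

### A.4 Proof of Proposition 3.1

Throughout, $\tau$ is small in terms of $\kappa$. Splitting long intervals into pieces gives
$$|\bar p_I|\le2\tau\max\{1,\sqrt{h/|I|}\}\qquad\text{for all }I.\tag{5}$$
Let $E$ consist of $0$, $T$ and the jumps of $q$, and put $w=\lceil(40\tau/\kappa)^2h\rceil$. Call a node *good* if its ends are at distance less than $w$ from two distinct points of $E$. The points of $E$ strictly between those two are its *inner jumps*. The root is good.

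Consider a good node with an inner jump. The CUSUM centred at that jump, with both sides of length $\lceil h/4\rceil$, has modulus at least $\sqrt{h/2}-\tau\sqrt{2h}\ge\sqrt h/2$. So the node's score is at least $\kappa\sqrt h/2$.

Let $b$ be its cut and $a$ its arm. Let $m_1,m_2$ be the means on the two sides of $b$ in the chosen interval, and $m=(m_1+m_2)/2$. Then $\sqrt a\,|m_1-m_2|\ge\kappa\sqrt h/2$. Together with (5), this gives $a\ge\kappa^2h/25>2(w-1)$. In particular, $p$ contributes at most $10\tau/\kappa$ to each $m_i$. There are two cases.

- If $a\ge2h$, the means of $q$ on the two sides are at most $1/2$ in modulus.
- If $a<2h$, then $|m_1-m_2|\ge\kappa/3$, and we use $|m|=\max_i|m_i|-|m_1-m_2|/2$.

In both cases $|m|\le1-\kappa/10$.

The cut $b$ is the least-squares split of its interval. Moving it by $\pm w$, with the fitted levels held fixed, cannot improve the fit. Therefore $m$ lies between $\bar X_{(b-w,b]}$ and $\bar X_{(b,b+w]}$.

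If $b$ were at distance at least $w$ from $E$, both these means would be within $\tau\sqrt{h/w}\le\kappa/40$ of the same value $\pm1$, a contradiction. So $b$ is at distance less than $w$ from a point of $E$. This point is an inner jump because $a>2(w-1)$. Both children are therefore good.

After exactly $k$ such cuts, we are left with good nodes without inner jumps. Their lengths lie in $[h/4,2h]$. On each, $q$ equals a constant $q_0$ except at no more than $2(w-1)$ points. By (5), every sub-interval satisfies $|\sum_I(X_i-q_0)|\le C_\kappa\tau\sqrt{h|I|}$. After enlarging $C_\kappa$, all remaining scores are at most $C_\kappa\tau\sqrt h$, which is less than $\kappa\sqrt h/2$. $\square$

### A.5 Proof of Theorem 3.2

*Step 1: one attempt.* For a 2-periodic function $u$ with mean zero, put $\|u\|_*=\sup_I|I|^{-1/2}|\int_Iu|$, where $I$ ranges over real intervals. Then $\|u\|_*\le\|u\|_{L_2[0,2]}\le\sqrt2\|u\|_\infty$.

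Let $q(x)=\operatorname{sign}\sin\pi x$. For an integer $R\ge1$ and independent standard normal $\alpha_j,\beta_j$, define the stationary process
$$\xi(x)=\sum_{j\le R^2}\sigma_j(\alpha_j\sin\pi jx+\beta_j\cos\pi jx),\qquad\sigma_j=\begin{cases}1/j,&j\le R,\\R^{-3/4}j^{-1/4},&j>R.\end{cases}$$
We claim that, for an absolute constant $C_0$,
$$P(\|\xi-q\|_*\le C_0/R)\ge e^{-C_0R}.\tag{6}$$

For $n$ a power of two, let $\xi_n$ collect the terms with $n\le j<2n$. Let $V_n$ be its mean-zero antiderivative, so that $\operatorname{Var}V_n(x)\le\sigma_n^2/n$. By Bernstein's inequality,
$$\Big|\int_I\xi_n\Big|\le\min(2,2\pi n|I|)\,\|V_n\|_\infty\le4\sqrt{n|I|}\,\|V_n\|_\infty.$$
Sampling $V_n$ at $16n$ points and applying Šidák's inequality gives
$$P(\|\xi_n\|_*\le8\sigma_nx_n)\ge P(|\alpha_1|\le x_n)^{16n}.$$
Take $x_n=(n/R)^2$ for $n\le R$ and $x_n=(n/R)^{1/8}$ for $n>R$. Summing over powers of two, $\sum_n\sigma_nx_n\le C/R$, and
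$$-\sum_nn\log P(|\alpha_1|\le x_n)\le C\sum_{n\le R}n\{1+\log(R/n)\}+C\sum_{n>R}ne^{-(n/R)^{1/4}/2}\le CR.$$
By independence, $P(\|\xi\|_*\le C/R)\ge e^{-CR}$.

The sine coefficients of $q$ are $4/(\pi j)$ for odd $j$. Its truncation at $j\le R^2$ is therefore within $2/R$ of $q$ in $\|\cdot\|_*$. This truncation corresponds to a shift $v$ of $(\alpha,\beta)$ with $|v|^2\le2\sum_j(j\sigma_j)^{-2}\le6R$.

For standard Gaussian measure $\gamma$ and a symmetric set $K$, we have $\gamma(K+v)=e^{-|v|^2/2}\int_K\cosh\langle v,z\rangle\,d\gamma(z)\ge e^{-|v|^2/2}\gamma(K)$. This proves (6).

*Step 2: many attempts.* Put
$$R=\Big\lfloor\frac{\log\log T}{4C_0}\Big\rfloor,\qquad L=\big\lfloor\tfrac12\sqrt{\log T}\big\rfloor,\qquad H=2^L,\qquad h_l=H^l\le T^{1/4}\quad(1\le l\le L).$$
For a function $u$, let $u^{[l]}_i$ be its average over $[(i-1-o_l)/h_l,(i-o_l)/h_l]$. Choose the integer $o_l$ so that the first and last segments of $q^{[l]}$ on $(0,T]$ have lengths in $[h_l/2,h_l]$. Note that
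$$\Big|\sum_{i\in I}u_i^{[l]}\Big|\le\|u\|_*\sqrt{h_l|I|}.\tag{7}$$
With independent copies $\xi_{(l)}$ of $\xi$, define the stationary Gaussian noise
$$\varepsilon=\sum_{l=1}^Lh_l^{-1/4}\,\xi_{(l)}^{[l]}.$$

Since $Le^{-C_0R}\to\infty$, with probability tending to one some $l$ has $\|\xi_{(l)}-q\|_*\le C_0/R$. Since $E\|\xi\|_\infty\le2R^2$, with probability tending to one all the copies are bounded by $\log T$.

On these events, write $h_l^{1/4}\varepsilon=q^{[l]}+p$, and let $|I|\le h_l$. Each component $l'\ne l$ contributes at most $\sqrt2H^{-1/4}(\log T)\sqrt{h_l|I|}$ to $|\sum_Ip_i|$. This follows from the uniform bound when $l'>l$, and from (7) when $l'<l$.

As $LH^{-1/4}\log T=o(1/R)$, Proposition 3.1 applies for large $T$, with $h=h_l$ and $\tau=2C_0/R$. It gives a drop of order at least $R$, at a model with at least $T^{3/4}-1$ cuts and no segment shorter than $H/4$. $\square$

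### A.6 Proof of Theorem 3.3

Constants may now depend on $\tilde M$. For $\Lambda\ge\tilde M+5$, run WBS2 only on nodes longer than $\Lambda$, and call the resulting pieces *cells*. Given the data and the cells, the remaining recursions in different cells are independent.

**Lemma A.5.** *Fix the data, and a collection of disjoint intervals of length at most $\ell$. Suppose that each contains two sub-intervals, called targets, with disjoint interiors. With probability at least $1-C\ell/\Lambda$, at least half of the intervals have a target lying within a cell.*

**Proof.** Consider one interval. If no cut falls in its interior, it lies within a cell. Otherwise, the first such cut $b$ leaves a target intact, say to the right of $b$. Follow the successive nodes with left end $b$. The target ends up in a cell unless one of these nodes, of length $n>\Lambda$, is cut at distance less than $\ell$ from $b$.

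Such a cut requires a drawn interval that starts before $b+\ell$, which has conditional probability at most $2\tilde M\ell/n$. On the other hand, with conditional probability at least $8^{-\tilde M}$ all draws lie in the left half of the node, and the length at least halves. So the expected number of these nodes with length in $(2^j\Lambda,2^{j+1}\Lambda]$ is at most $8^{\tilde M}$.

Summing over $j\ge0$ bounds the failure probability by $C\ell/\Lambda$. Markov's inequality completes the proof. $\square$

*Step 1: reduction.* We may assume that $R\le T$ and that $R$ is large. Let $A_g$ be the largest $|Y^g_i|$ over the windows of scale $g$ in $(0,T]$. Define the events

- $E_0$: $A_1>0$, and no two adjacent locations both have score at least $16R^{-1/4}A_1$;
- $E_g$, for dyadic $g$: $A_g>0$, and no cut with arm at most $2\tilde Mg$ has score at least $A_g/216$.

Suppose that $B_k$ is admissible and $\lambda_k>Rt$, where $t=\lambda_{k+1}$. Every cut with score above $t$ belongs to $B_k$. Let $b\in B_k$ have the smallest arm $a$, and put $u=\lceil a/\sqrt R\rceil$. By Lemma A.1(ii),
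$$|\tilde X^b_{b-u,b+u}|>R^{1/4}t/16.$$

If $u=1$, admissibility implies $E_0$. If $u>1$, Lemma A.1(iv) gives a dyadic $g\le u\le2a/\sqrt R\le T/\sqrt R$ with $A_g>R^{1/4}t/1136$. For large $R$ we then have $A_g/216>t$ and $2\tilde Mg<a$, so $E_g$ occurs. It therefore suffices to prove that
$$P(E_0)\le CR^{-c},\qquad P(E_g)\le C(T/g)^{-c}\quad(g\le T/\sqrt R),$$
and to sum over $g$.

*Step 2: the event $E_0$.* Let $Y=Y^1$, $K=\lfloor R^{1/16}\rfloor$ and $v=\lfloor T/K\rfloor$. Put $S_j=\{(j-1)v+2,\dots,jv-3\}$ for $1\le j\le K$, and let $\mu$ be the common median of the $A_{S_j}(Y)$.

At most $3K$ translates of $S_1$ cover $\{1,\dots,T-1\}$. By Lemma A.3(i), $A_1\le K^2\mu$ except with probability $6/K$. In that case the threshold in $E_0$ is at most $\theta=16R^{-1/8}\mu$.

By Lemma A.3(ii) and Markov's inequality, except with probability $CR^{-c}$, at least $K/2$ of the sets $S_j$ contain an $n$ with $|Y_{n-1}|,\dots,|Y_{n+2}|\ge\theta$. Choose one such $n$ from each. Apply Lemma A.5 to the intervals $(n-2,n+3]$, with targets $(n-2,n+1]$ and $(n,n+3]$, and with $\Lambda=\lfloor K^{1/(8\tilde M+2)}\rfloor$. Except with probability $C/\Lambda$, at least $K/(4\Lambda)$ cells have interior points $i,i+1$ with $|Y_i|,|Y_{i+1}|\ge\theta$.

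In such a cell, both points score at least $\theta$ with conditional probability at least $\Lambda^{-4\tilde M}$. Indeed, it suffices that all draws in the cell equal $(i-1,i+1]$, and all draws in its right child equal $(i,i+2]$. If either node uses all its sub-intervals, no condition on it is needed, because each interior point $j$ then scores at least $|Y_j|$.

All these cells fail with probability at most $\exp(-K\Lambda^{-4\tilde M-1}/4)\le\exp(-\sqrt K/4)$. Hence $P(E_0)\le CR^{-c}$.

*Step 3: many close pairs of peaks at scale $g$.* Let $Y=Y^g$, rescaled to unit variance, and $n=\lfloor T/g\rfloor-1$, so that $A_g=\max_{1\le i\le n}|Y_i|$. The number $n$ is large. Put $w=\lceil n^{3/4}\rceil$, $S'=(2w,n-2w]$ and $S''=(w,n-w]$. We establish three statements, each holding except with probability $Cn^{-c}$.

(a) *$A_{S'}(Y)\ge A_g/2$.*

Let $m_j$ be the maximum of $|Y|$ on $(2wj,2w(j+1)]$, and $J=\lfloor n/(2w)\rfloor-2$. Let $F_j$ be the event that $m_j\in[1/n,n]$ and $m_j>2\max(m_{j+1},\dots,m_{j+J})$. At most $1+2\log_2n$ of the events $F_0,\dots,F_J$ can occur together. By stationarity, $P(F_0)\le C(\log n)/J$. Also $P(m_0\notin[1/n,n])\le C/n$. Outside these two events, $m_0\le2A_{S'}(Y)$. The right end is treated in the same way.

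(b) *At least $n^{1/4}/2$ indices in $S''$ have $|Y_i|\ge A_g/12$.*

Apply Lemma A.4 to $S'$, with $L_1=\lfloor n^{1/8}\rfloor$ in place of $L$, for each $r\le n^{5/8}$. By Markov's inequality, except with probability $6/\sqrt{L_1}$, it succeeds for at least half of these $r$. Given (a), each success yields two of the required indices at a distance $jr$, with $1\le j\le2L_1$.

A given distance arises from at most $2L_1$ values of $r$. So there are at least $n^{1/2}/8$ distinct distances, which proves (b).

(c) *Put $K=\lfloor n^{1/8}\rfloor$ and $L=\lfloor n^{1/(64\tilde M+48)}\rfloor$. For at least $K/2$ indices $i\in S''$, two of the values $|Y_{i+4j}|$, $|j|\le L$, are at least $A_g/72$.*

Colour $S''$ with $K$ colours, uniformly and independently of everything else. Given (b), every colour class contains an index from (b), except with probability $Ke^{-n^{1/8}/2}$. Conditionally on the colouring, apply Lemma A.4 with $r=4$ to each non-empty class. More than $K/2$ classes fail with probability at most $6/\sqrt L$. This proves (c).

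*Step 4: the event $E_g$.* From the indices in (c), select at least $K/(24L)$ for which the intervals $((i-4L-2)g,(i+4L+2)g]$ are disjoint. These intervals lie in $(0,T]$. Each contains two disjoint targets $((j-2)g,(j+2)g]$ with $|Y_j|\ge A_g/72$.

Apply Lemma A.5 with $\ell=12Lg$ and $\Lambda=L^2g$. Except with probability $C/L$, at least $K/(48L^3)$ different cells contain a target.

Consider such a cell, and suppose first that it draws at random. With probability at least $L^{-4\tilde M}$, all its draws lie inside the target and contain $((j-1)g,(j+1)g]$. By Lemma A.1(iii), its cut then has score at least $A_g/216$, and its arm is at most $2g$. If instead the cell uses all its sub-intervals, its score is at least $|Y_j|$ and its arm is at most $\tilde M$.

Either outcome rules out $E_g$. The probability that no cell produces one is at most $\exp(-KL^{-4\tilde M-3}/48)\le\exp(-cn^{1/16})$. Hence $P(E_g)\le Cn^{-c}$. $\square$

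## References

Berkes, I., Horváth, L., Kokoszka, P. and Shao, Q.-M. (2006). On discriminating between long-range dependence and changes in mean. *Ann. Statist.* 34, 1140–1165.

Cho, H. and Fryzlewicz, P. (2024). Multiple change point detection under serial dependence: wild contrast maximisation and gappy Schwarz algorithm. *J. Time Ser. Anal.* 45. arXiv:2011.13884.

Dette, H., Eckle, T. and Vetter, M. (2020). Multiscale change point detection for dependent data. *Scand. J. Statist.* 47.

Fernique, X. (1970). Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris* 270.

Fryzlewicz, P. (2020). Detecting possibly frequent change-points: Wild Binary Segmentation 2 and steepest-drop model selection. *J. Korean Statist. Soc.* 49. arXiv:1812.06880.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64.

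Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

Kovács, S., Bühlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika* 110. arXiv:2002.06633.

Lund, R. and Shi, X. (2020). Short communication: Detecting possibly frequent change-points: Wild Binary Segmentation 2 and steepest-drop model selection. arXiv:2006.10845.

Pötscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. *Electron. J. Statist.* 13. arXiv:1708.08688.

Romano, G., Rigaill, G., Runge, V. and Fearnhead, P. (2022). Detecting abrupt changes in the presence of local fluctuations and autocorrelated noise. *J. Amer. Statist. Assoc.* 117. arXiv:2005.01379.

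Shao, X. and Zhang, X. (2010). Testing for change points in time series. *J. Amer. Statist. Assoc.* 105.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Physica D* 58.

Vaidyanathan, P. P. (1993). *Multirate Systems and Filter Banks.* Prentice Hall.
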